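# Inversion from Rejection: An Exact and Continuous Generator for the Truncated Multivariate Normal Distribution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $X$ be a normal vector in $\mathbb R^d$, conditioned to lie in a convex set such as an orthant $\{x\ge a\}$ far in the tail. We study how to generate $X$ for all parameter values from one set of random numbers. The output should have exactly the right law at every value, and it should move as little as possible when the parameters change.

For $d=1$, inversion does this. Botev and L'Ecuyer [4] stress its role in common random numbers, derivative estimation and optimization, and give a Newton iteration that computes it far in the tail. For $d>1$, their method and that of [3] use rejection. A parameter change of size $\delta$ then typically reverses an acceptance decision with probability of order $\delta$. The output jumps, and its mean square change has order $\delta$ rather than $\delta^2$.

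The usual alternatives give up something else (see the survey [12]). The Geweke–Hajivassiliou–Keane simulator is continuous, but its points need importance weights. Finitely many Gibbs sweeps by inversion are continuous, but biased. Rosenblatt's transform [20] is exact and continuous, but evaluating it requires high-dimensional normal probabilities.

We show that any exact sampler, however discontinuous, can be turned into an inversion method. The region may be any translate of a fixed convex set. The mean is arbitrary, and the covariance ranges over $0\prec\Sigma\preceq\mathrm I$, which only fixes the unit of length. There are three results.

1. *Exactness and continuity.* We give an iteration whose limit has exactly the truncated normal law. With probability one, this limit is continuous in all the parameters jointly.
2. *Polynomial overhead, uniformly in the tail.* Root mean square error $2^{-L}$ is reached with an expected number of operations polynomial in $d$, $L$ and $1/\varepsilon$, where $\varepsilon$ is a tuning constant. Calls to the given sampler, quadratic programs and univariate inversions count as operations. The bound does not depend on the region, the depth in the tail, or the condition number of $\Sigma$.
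3. *Nearly minimal sensitivity.* Along any Lipschitz curve of parameters, the root mean square derivative of the output is at most $2+\sqrt2$ times a lower bound valid for every generator, plus $\varepsilon$ times the speed of the parameters, defined in (3). The factor is the same in every dimension, and no method can bring it below $\sqrt2$.

The construction rests on stochastic localization [10], viewed as observing $X$ in decreasing Gaussian noise [9]. Klartag and Lehec [14] drive this process with common noise to couple the exponential tilts of a log-concave law. Alberts, Xu and Ye [1] study the distance that such couplings induce, and [8] proves near-Lipschitz stability of a related deterministic flow. These maps are defined through exact conditional means. Replacing the means by Monte Carlo estimates gives errors that decay only like a power of the work, and estimates obtained by rejection bring the jumps back. Our iteration has an exact transition law at every step and has no jumps.

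We also borrow the averaging of acceptance decisions [7], their smoothing [18], differentiation through the inversion of a mixture [11], and the forward–backward martingale decomposition of [17]. Pathwise derivatives were related to optimal transport in [13]. In [19], rejection is handled by adding a score term to the gradient, which leaves the sample itself discontinuous. Some restriction on the laws is needed for the third result: for $d\ge2$, no single coupling of all laws is within a constant factor of optimal for every pair [15].

## 2 From Rejection to a Continuous Step

### 2.1 Preliminaries and Notation

Fix a closed convex set $K\subseteq\mathbb R^d$ with nonempty interior. For $\vartheta=(Q,c)$ with $Q$ positive definite, let
$$\mu_\vartheta(\mathrm dx)\propto \exp\left(c^\top x-\tfrac12x^\top Qx\right)\mathbb I\{x\in K\}\,\mathrm dx .$$
This is the $\mathsf N(Q^{-1}c,Q^{-1})$ law conditioned on $K$. We denote its mean by $b$ and its mode by $x^*$. The parameter set is $\mathcal P=\{(Q,c):Q\succeq \mathrm I\}$.

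We assume access to an exact sampler for every $\mu_\vartheta$, and to a solver for the quadratic program that defines $x^*$. Arithmetic is on real numbers. Randomness comes from a countable family of independent *streams*, of which only those needed are read. The same streams are used for every $\vartheta$.

We write $|\cdot|$ for the Euclidean norm (Frobenius for matrices), $\|\cdot\|_r$ for the $L^r$ norm, $\phi$ and $\Phi$ for the standard normal density and cdf, and $\zeta$ for an $\mathsf N(0,\mathrm I)$ vector. We put $p=4d^2$. The symbol $C_d$ denotes a quantity bounded by $(2d)^C$ for a universal constant $C$. Its value may change between occurrences.

Suppose that $Q\succeq\alpha\mathrm I$ and $X\sim\mu_\vartheta$. Then
$$\operatorname{Var}f(X)\le\alpha^{-1}\mathbb E|\nabla f(X)|^2,\qquad |X-x^*|\le_{\rm st}|\zeta|/\sqrt\alpha. \tag{1}$$
The first bound is the Brascamp–Lieb inequality [5]. The second, a stochastic ordering, holds because on each ray from $x^*$ the density is $e^{-\alpha r^2/2}$ times a nonincreasing function of the distance $r$.

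If $x'$ is the mode for $(Q',c')$, with $Q'\succeq\alpha\mathrm I$, then adding the two first-order optimality conditions gives
$$\alpha|x'-x^*|\le|c'-c-(Q'-Q)x^*|. \tag{2}$$

A dot denotes differentiation along a curve $u\mapsto\vartheta(u)$. We measure the speed of the parameters by
$$|\dot\vartheta|:=|\dot c-\dot Qx^*|+|\dot Q|. \tag{3}$$
By (2), $|\dot x^*|\le|\dot\vartheta|$ on $\mathcal P$.

Finally, for $z\in\mathbb R^m$ and $k\in\mathbb Z^m$, let $\lambda_k(z)=\mathbb P[\lfloor z+V\mathbf 1\rfloor=k]$, where $V\sim\mathsf U(0,1)$ is a scalar. These are the barycentric weights of the Kuhn triangulation. At most $m+1$ of them are positive, and these have $|k-z|_\infty\le1$. Using the same $V$ for two points shows that
$$\sum_k|\lambda_k(z)-\lambda_k(z')|\le2|z-z'|_1. \tag{4}$$
After rescaling, the same formula gives *rounding weights* on a lattice of any mesh.

### 2.2 Rejection with Continuous Weights

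We call the given sampler only at lattice values of the parameters, so its discontinuities are never seen. Its draws serve as proposals for $\mu_\vartheta$, and each acceptance decision is replaced by a fraction of a decision. Let
$$\chi(x)=\min\{1,(3/2-x)_+\}.$$
Since $\int_0^{3/2}\chi=1$, we have $\mathbb E\chi(U/q)=q$ for $U\sim\mathsf U(0,1)$ and $0<q\le2/3$.

**Algorithm 1: A weighted sample from $\mu_\vartheta$, for $\vartheta\in\mathcal P$**

1. Compute $x^*$. Round the upper triangle of $Q$ to the lattice of mesh $1/(8d^2)$.
2. For each resulting symmetric matrix $\bar Q$, with rounding weight $\lambda>0$, set
$$Q_0=\bar Q-\mathrm I/(4d),\qquad\Delta=Q-Q_0,\qquad\tilde c=c-\Delta x^*,$$
and round $\tilde c$ to the lattice of mesh $1/(8d)$.
3. For each resulting vector $c_0$, with rounding weight $\lambda'>0$, define
$$q(y)=\exp\left(-1+(\tilde c-c_0)^\top(y-x^*)-\tfrac12(y-x^*)^\top\Delta(y-x^*)\right).$$
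Set $W=\lambda\lambda'$. For $j=1,2,\ldots$, until $\tilde q_j=1$:
   - read independent $Y_j\sim\mu_{(Q_0,c_0)}$ and $U_j\sim\mathsf U(0,1)$ from stream $(Q_0,c_0,j)$;
   - set $\tilde q_j=\chi(U_j/q(Y_j))$;
   - record the atom $Y_j$ with weight $W\tilde q_j$, and set $W\leftarrow W(1-\tilde q_j)$.
4. Return all recorded atoms and weights.

Relabel the output as $(Y_j,w_j)$, $j=1,\ldots,T$, and let $R=\max_j|Y_j-x^*|$. Unread atoms have weight zero. When $\vartheta$ varies, the atoms stay fixed and only the weights move.

**Lemma 1 (Unbiased Continuous Weights)** *Algorithm 1 has the following properties.*

1. *The weights are nonnegative and sum to one, and $\mathbb E\sum_jw_jf(Y_j)=\int f\,\mathrm d\mu_\vartheta$ for bounded $f$.*
2. *Almost surely, on each compact subset of $\mathcal P$, only finitely many atoms receive weight, and their weights are Lipschitz in $\vartheta$.*
3. *$\mathbb ET\le60d^3$, $\|T\|_{4p}\le C_d$, and $\mathbb E\exp(R^2/(16d))\le C_d$.*
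4. *Along a Lipschitz curve, for almost every $u$, almost surely $\sum_j|\dot w_j|\le C_d\,T(1+R)^2|\dot\vartheta|$.*

*Proof* Call $(Q_0,c_0)$ active if $\lambda\lambda'>0$. There are at most $4d^3$ active pairs, and each satisfies
$$\frac{\mathrm I}{8d}\preceq\Delta\preceq\frac{3\mathrm I}{8d},\qquad Q_0\succeq\frac{\mathrm I}2,\qquad|\tilde c-c_0|\le\frac1{8\sqrt d}.$$
Completing the square gives $q\le e^{-15/16}<2/3$. Also, $q$ is proportional to $\mathrm d\mu_\vartheta/\mathrm d\mu_{(Q_0,c_0)}$.

The parameter $(Q_0,\tilde c)$ has mode $x^*$, because $Q_0x^*-\tilde c=Qx^*-c$. Hence (1) and (2) show that a proposal $Y$ satisfies $|Y-x^*|\le_{\rm st}\sqrt2|\zeta|+1/4$. It follows that
$$\mathbb E|Y-x^*|^2\le3d,\qquad\mathbb E\exp\left(|Y-x^*|^2/(16d)\right)\le2 .$$
By Jensen's inequality, $\mathbb Eq(Y)\ge\exp(-1-\sqrt3/8-9/16)\ge e^{-2}$.

The inner loop stops when $U_j\le q(Y_j)/2$. Its length is therefore geometric, with mean at most $2e^2<15$. This gives the bounds on $T$. The bound on $R$ follows by replacing the maximum with a sum and applying Wald's identity.

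For an active pair, put $\omega_j=\tilde q_j\prod_{i<j}(1-\tilde q_i)$. These numbers sum to one, and independence gives
$$\mathbb E\sum_j\omega_jf(Y_j)=\sum_{j\ge1}(1-\mathbb Eq(Y))^{j-1}\,\mathbb E[q(Y)f(Y)]=\int f\,\mathrm d\mu_\vartheta .$$
Averaging with the weights $\lambda\lambda'$ proves the first claim.

Only finitely many pairs are ever active on a compact set of parameters. For each of them, the infimum of $q(y)$ over that set is positive for every $y$. Almost surely, some $U_j$ is below half of this infimum at $y=Y_j$, and no later atom is used anywhere on the set. Each weight is a finite product of locally Lipschitz functions, which proves the second claim.

For the last claim, consider a point $u$ at which all these functions are differentiable. A weight that vanishes at $u$ has derivative zero there, because it is nonnegative. So only recorded atoms matter. The derivative of $\tilde c$ is $\dot c-\dot Qx^*-\Delta\dot x^*$, which has norm at most $2|\dot\vartheta|$. By (4), the rounding weights contribute at most $C_d|\dot\vartheta|$. Within an active pair,
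$$\sum_j|\dot\omega_j|\le2\sum_j|\partial_u\tilde q_j|\le3\sum_j|\partial_u\ln q(Y_j)|,$$
where the sums run over recorded atoms. Direct differentiation bounds each term of the last sum by a universal constant times $(1+R)^2|\dot\vartheta|$. ∎

### 2.3 Inversion of a Normal Mixture

Selecting one atom at random would bring the jumps back. We instead blur the atoms with enough Gaussian noise to make them overlap, and invert the resulting mixture one coordinate at a time.

**Algorithm 2: An increment $G(\vartheta)$, for $Q\succeq\alpha\mathrm I$, $\alpha\ge1$, and $h=\eta\alpha$**

1. Run Algorithm 1 for the region $\sqrt\alpha K$ and the parameter $(Q/\alpha,c/\sqrt\alpha)$. Set $m_j=\sqrt\eta\,Y_j$.
2. Read $\zeta\sim\mathsf N(0,\mathrm I)$ from a separate stream.
3. For $i=1,\ldots,d$, form the normalized weights $w_j^{(i)}\propto w_j\prod_{l<i}\phi(z_l-m_{jl})$ and solve
$$\sum_jw_j^{(i)}\Phi(z_i-m_{ji})=\Phi(\zeta_i). \tag{5}$$
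4. Return $G=\sqrt h\,z$.

The left side of (5) is smooth and strictly increasing. The root lies between $\zeta_i+\min_jm_{ji}$ and $\zeta_i+\max_jm_{ji}$.

**Lemma 2 (An Exact Lipschitz Step)** *The vector $G(\vartheta)$ has the law of $hX+\sqrt h\,\zeta$, with $X\sim\mu_\vartheta$ independent of $\zeta$. Almost surely, $G$ is locally Lipschitz. There is a bound $C_d$ such that, if $\eta\le1/C_d$, then along any Lipschitz curve and for almost every $u$,*
$$\mathbb E\dot G=h\dot b,\qquad\|\dot G\|_p\le C_d\,\eta\,|\dot\vartheta|. \tag{6}$$

*Proof* The rescaling in Step 1 multiplies the speed (3) by at most $\alpha^{-1/2}$, and the output is $\sqrt\alpha$ times that of the rescaled problem. We may therefore take $\alpha=1$.

Given the weighted sample, $z$ has law $\sum_jw_j\mathsf N(m_j,\mathrm I)$. Lemma 1 then gives the law of $G$. It also gives the local Lipschitz property, since for finitely many fixed atoms $z$ is a smooth function of the weights.

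Fix $u$. Translating all the $m_j$ by a constant vector only translates $z$. For the derivative estimate we may thus assume that $|m_j|\le\rho:=\sqrt\eta R$. Then $|z_i-\zeta_i|\le\rho$. As $x$ ranges over $[-\rho,\rho]$, the ratio of any two values of $\phi(z_i-x)$ is at most
$$\Lambda_i=\exp\left(2\rho|\zeta_i|+4\rho^2\right).$$
Put $\Lambda=\prod_i\Lambda_i$.

Differentiate (5). Because $\sum_j\dot w_j^{(i)}=0$, we may subtract $\Phi(z_i)$ from each $\Phi(z_i-m_{ji})$. This gives the first inequality below, and differentiating the definition of $w^{(i)}$ gives the second:
$$|\dot z_i|\le\rho\Lambda_i|\dot w^{(i)}|_1,\qquad|\dot w^{(i)}|_1\le2\Lambda|\dot w|_1+2\rho\sum_{l<i}|\dot z_l|.$$
The partial sums $s_i=\sum_{l\le i}|\dot z_l|$ therefore satisfy
$$s_i\le\Lambda_i\left((1+2\rho^2)s_{i-1}+2\rho\Lambda|\dot w|_1\right).$$
Iterating, we get
$$|\dot z|\le2d\rho\,|\dot w|_1\,\mathcal E,\qquad\mathcal E:=\exp\left(4\rho|\zeta|_1+10d\rho^2\right).$$
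By Lemma 1,
$$|\dot G|\le C_d\,\eta\,|\dot\vartheta|\,T(1+R)^3\mathcal E .$$

The inequality $\mathbb Ee^{x|\zeta_i|}\le e^{x+x^2/2}$, valid for $x\ge0$, gives $\mathbb E[\mathcal E^{2p}\mid R]\le\exp(1+C_d\eta R^2)$. If $\eta$ is small enough that $C_d\eta\le1/(16d)$, Lemma 1 yields $\|\mathcal E\|_{2p}\le C_d$. It also yields $\|T\|_{4p}\le C_d$ and $\|1+R\|_{12p}\le C_d$. Hölder's inequality now proves the bound in (6).

This bound allows Fubini's theorem to be applied to $G(u)-G(0)=\int_0^u\dot G$. Since $\mathbb EG=hb$ for every $u$, we obtain $\mathbb E\dot G=h\dot b$ almost everywhere. ∎

The random part of $\dot G$ has order $\eta$, the same as its mean. Over $1/\eta$ independent steps, its accumulated size is therefore of order $\sqrt\eta$. This is how the polynomial factors in (6) will be removed.

## 3 Inversion for the Truncated Multivariate Normal

### 3.1 The Inversion Algorithm

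Fix $0<\varepsilon\le1$, and let $k_0=\lceil(2d/\varepsilon)^{C_0}\rceil$ for a sufficiently large universal constant $C_0$. Define
$$\eta_k=(k+k_0)^{-2/3},\qquad\alpha_0=1,\qquad\alpha_{k+1}=(1+\eta_k)\alpha_k,$$
and put $t_k=\alpha_k-1$ and $h_k=\eta_k\alpha_k$.

**Algorithm 3: The $n$-th approximation to $X(\vartheta)\sim\mu_\vartheta$, for $\vartheta\in\mathcal P$**

1. Set $\theta_0=0$.
2. For $k=0,\ldots,n-1$, set
$$\theta_{k+1}=\theta_k+G_k(Q+t_k\mathrm I,\;c+\theta_k),$$
where $G_k$ is Algorithm 2 with $(\alpha,\eta)=(\alpha_k,\eta_k)$ and with its own family of streams.
3. Return $X_n(\vartheta)=\theta_n/t_n$.

To state what is achieved, we also allow the region to be translated. Consider a Lipschitz curve $u\mapsto(a(u),\vartheta(u))\in\mathbb R^d\times\mathcal P$ on $[0,1]$. Let $\nu_u$ be the law $\mu_{\vartheta(u)}$ translated by $a(u)$, and define
$$v(u)=\sup\left\{\frac{\mathrm d}{\mathrm du}\int f\,\mathrm d\nu_u:\ f\in C_c^\infty,\ \int|\nabla f|^2\,\mathrm d\nu_u\le1\right\}. \tag{7}$$
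Every mean square differentiable family $Y(u)\sim\nu_u$ satisfies
$$\|\dot Y(u)\|_2\ge v(u),$$
because the derivative in (7) equals $\mathbb E[\nabla f(Y)^\top\dot Y]$. For almost every $u$, $v(u)$ is the speed of $\nu_u$ in the quadratic Wasserstein distance [2, Chap. 8]. When $d=1$, inversion attains it.

**Theorem 1 (Inversion from Rejection)** *Let $K\subseteq\mathbb R^d$ be closed and convex with nonempty interior, and let $0<\varepsilon\le1$. Algorithm 3 has the following properties.*

(a) *Almost surely, $X_n$ converges locally uniformly on $\mathcal P$ to a continuous function $X$. For every $\vartheta\in\mathcal P$,*
$$X(\vartheta)\sim\mu_\vartheta,\qquad X_n(\vartheta)-X(\vartheta)\sim\mathsf N(0,\mathrm I/t_n).$$

(b) *For $L\ge1$, the bound $\|X_n(\vartheta)-X(\vartheta)\|_2\le2^{-L}$ holds for some $n\le(2d/\varepsilon)^C+CL^3$, where $C$ is universal. Each step uses one quadratic program, $d$ inversions of the form (5), and, in expectation, at most $60d^3$ calls to the sampler and $C_d$ other operations.*

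(c) *Along every Lipschitz curve $(a(u),\vartheta(u))$, the function $u\mapsto X(\vartheta(u))$ is almost surely absolutely continuous. For almost every $u$, it is mean square differentiable and*
$$v(u)\le\|\dot a+\dot X\|_2\le(2+\sqrt2)\,v(u)+\varepsilon|\dot\vartheta|. \tag{8}$$
*The upper bound also holds for every $X_n$ with $t_n\ge1$.*

In particular, for $f\in C^1$ with bounded gradient, $\nabla f(a+X)^\top(\dot a+\dot X)$ is unbiased for the derivative of $\int f\,\mathrm d\nu_u$ at almost every $u$.

The proof compares the algorithm with a process in continuous time, which we study first.

### 3.2 Sensitivity in Continuous Time

Fix $u$, and with it $\vartheta$, $\dot\vartheta$, $\dot a$ and $v$. In this subsection $X\sim\mu_\vartheta$, $B$ is an independent Brownian motion, and
$$\theta(t)=tX+B_t .$$
Given the path of $\theta$ up to time $t$, the law of $X$ is $\mu_{(Q+t\mathrm I,\,c+\theta(t))}$. Write $b_t$ and $A_t$ for its mean and covariance. By (1),
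$$0\preceq A_t\preceq\mathrm I/(1+t).$$
In its own filtration, $\theta$ is a Brownian motion with drift $b_t$.

Let $\sigma(x)=\dot c^\top x-\frac12x^\top\dot Qx$, and let $g_t$ be the conditional covariance of $X$ and $\sigma(X)$. Thus $g_t$ is the derivative of $b_t$ in the direction $\dot\vartheta$, with $\theta(t)$ held fixed. Define $\Theta$ and its Euler approximation $D$ by
$$\Theta_t'=A_t\Theta_t+g_t,\qquad D_{k+1}=D_k+h_k(A_{t_k}D_k+g_{t_k}),\qquad\Theta_0=D_0=0. \tag{9}$$
Finally, let $S_t^2=\mathbb E[|\nabla\sigma(X)|^2\mid\theta(t)]$ and $S=\sup_tS_t$.

**Lemma 3 (Discretization)** *We have $\|S\|_p\le C_d|\dot\vartheta|$, $|D_k|\le t_kS$, and*
$$\|\Theta_{t_n}-D_n\|_2\le\alpha_n\eta_0\|S\|_2 .$$

*Proof* The process $S_t^2$ is a martingale, and $|\nabla\sigma(x)|\le|\dot\vartheta|(1+|x-x^*|)$. Doob's inequality and (1) give the first bound.

By (1) and the Cauchy–Schwarz inequality, $|g_t|\le S/(1+t)$. Then (9) gives $|\Theta_t|\le tS$ and $|D_k|\le t_kS$. Consequently $M_t:=A_t\Theta_t+g_t$ satisfies $|M_t|\le S$.

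View $b,A,g$ as functions of $(t,\theta)$, and put $\mathcal L=\partial_t+\frac12\nabla^2_{\theta}+b^\top\nabla_\theta$, where $\nabla_\theta^2$ is the Laplacian. Since $b_t$ is a martingale, $\mathcal Lb=0$. Differentiating this equation in $\theta$ and in the direction $\dot\vartheta$ gives
$$\mathcal LA=-A^2,\qquad\mathcal Lg=-Ag .$$
By Itô's formula, $M$ has zero drift. Being dominated by $S$, it is a square integrable martingale.

The error $\Gamma_k=\Theta_{t_k}-D_k$ satisfies
$$\Gamma_{k+1}=(\mathrm I+h_kA_{t_k})\Gamma_k+\int_{t_k}^{t_{k+1}}(M_t-M_{t_k})\,\mathrm dt .$$
The matrix has operator norm at most $\alpha_{k+1}/\alpha_k$, and the integral is conditionally centered. Therefore
$$\frac{\|\Gamma_n\|_2^2}{\alpha_n^2}\le\sum_{k<n}\eta_k^2\|M_{t_{k+1}}-M_{t_k}\|_2^2\le\eta_0^2\|S\|_2^2 .\qquad∎$$

**Lemma 4 (Dimension-Free Sensitivity)** *For every $t>0$,*
$$\|\dot a+\Theta_t/t\|_2\le(2+\sqrt2)\,v .$$

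*Proof* First, we represent the perturbation by a vector field. The derivative in (7) equals
$$\mathbb E[\dot a^\top\nabla f(a+X)]+\operatorname{Cov}(f(a+X),\sigma(X)).$$
By (1), it is bounded by a multiple of the $L^2$ norm of $\nabla f$. The Riesz representation theorem gives $\xi\in L^2(\mu_\vartheta;\mathbb R^d)$ with
$$\|\dot a+\xi(X)\|_2=v,\qquad\operatorname{Cov}(f(X),\sigma(X))=\mathbb E[\xi(X)^\top\nabla f(X)]. \tag{10}$$
By truncation, (10) extends to smooth $f$ with bounded gradient. Linear $f$ give $\mathbb E\xi(X)=g_0$.

Second, we invert time. With $s=1/t$, write $y_s=\theta(t)/t=X+\beta_s$, where $\beta$ is a Brownian motion independent of $X$. Let $e^{-V_s}$ be the density of $y_s$, and define the smooth functions
$$\xi_s(y)=\mathbb E[\xi(X)\mid y_s=y],\qquad\psi_s(y)=\mathbb E[\sigma(X)\mid y_s=y]-\mathbb E\sigma(X).$$
Differentiating the Gaussian kernel shows that, at $y_s$, the Hessian of $V_s$ is $H_s=t(\mathrm I-tA_t)\succeq0$ and $\nabla\psi_s=tg_t$. Hence $Z_s=\Theta_t/t$ satisfies
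$$\frac{\mathrm dZ_s}{\mathrm ds}=H_sZ_s-\nabla\psi_s(y_s). \tag{11}$$

For a matrix field $F$, put $(\mathcal DF)_i=\sum_j(\partial_jF_{ij}-F_{ij}\partial_jV_s)$. Let $F_s$ be the Jacobian matrix of $\xi_s$, with entries $\partial_j(\xi_s)_i$. Taking the Gaussian kernel as $f$ in (10) gives $\psi_s=\xi_s^\top\nabla V_s-\operatorname{div}\xi_s$, and so
$$\nabla\psi_s=H_s\xi_s-\mathcal D(F_s^\top). \tag{12}$$
Both $e^{-V_s}$ and $e^{-V_s}\xi_s$ solve the heat equation. Itô's formula therefore gives
$$\mathrm d\xi_s(y_s)=\mathcal DF_s\,\mathrm ds+F_s\,\mathrm d\beta_s. \tag{13}$$

Third, we use the decomposition of [17]. Let $\widetilde\beta_s=\beta_s-\int_0^s\nabla V_r(y_r)\,\mathrm dr$. For $s\le r$, both $\beta_s/s$ and $\nabla V_s(y_s)$ have conditional expectation $\nabla V_r(y_r)$ given $(y_{r'})_{r'\ge r}$. By Lévy's theorem, $\widetilde\beta$ has Brownian increments in this backward filtration. A backward Itô integral, denoted by $\overleftarrow{\mathrm d}$, differs from the forward one by the quadratic covariation. For a smooth matrix field $F$ evaluated along $y_s$, this gives
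$$F\,\overleftarrow{\mathrm d}\widetilde\beta_s=F\,\mathrm d\beta_s+\mathcal DF\,\mathrm ds. \tag{14}$$
By (13) and (14), the backward martingale $\xi_s(y_s)$ has differential $F_s\overleftarrow{\mathrm d}\widetilde\beta_s$. It is a conditional expectation of $\xi(X)$, so
$$\|\dot a+\xi_s(y_s)\|_2\le v,\qquad\int_0^\infty\mathbb E|F_s|^2\,\mathrm ds\le v^2. \tag{15}$$

Put $P_s=Z_s-\xi_s(y_s)$, and let $N$ have differential $(F_s-F_s^\top)\overleftarrow{\mathrm d}\widetilde\beta_s$. Combining (11)–(14) gives
$$\mathrm dP_s=H_sP_s\,\mathrm ds-F_s^\top\mathrm d\beta_s-\mathrm dN_s .$$
Fix $s$, and define $J_r$ for $r\ge s$ by $J_r'=-J_rH_r$ and $J_s=\mathrm I$. These matrices are contractions and are adapted to the forward filtration. Variation of constants yields
$$\dot a+Z_s-J_rP_r=\left(\dot a+\xi_s(y_s)+\int_s^rJ_xF_x^\top\,\mathrm d\beta_x\right)+\int_s^rJ_x\,\mathrm dN_x, \tag{16}$$
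where the last integral is defined by integration by parts.

The forward integral in (16) is orthogonal to $\dot a+\xi_s(y_s)$. By (15), the expression in parentheses has $L^2$ norm at most $\sqrt2\,v$.

The last integral is the value at $s$ of the solution of
$$E_x=-\int_x^rH_{x'}E_{x'}\,\mathrm dx'+N_r-N_x .$$
This solution is adapted to the backward filtration. Since $H\succeq0$, Itô's formula in reversed time gives
$$\mathbb E|E_s|^2\le\int_s^r\mathbb E|F_x-F_x^\top|^2\,\mathrm dx\le4v^2 .$$

Finally, as $r\to\infty$, we have $Z_r\to g_0$ and $\xi_r(y_r)\to\mathbb E\xi(X)=g_0$ almost surely. Thus $J_rP_r\to0$, and Fatou's lemma completes the proof. ∎

### 3.3 Proof of Theorem 1

*Law and cost.* Fix $\vartheta$. By Lemma 2, the chain $(\theta_k)$ has the same transitions as $(\theta(t_k))$, so the two sequences have the same law. Hence $X_n(\vartheta)$ converges almost surely, and the two distributional statements in (a) hold. Moreover,
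$$\ln\alpha_n\ge\tfrac12\sum_{k<n}\eta_k\ge\tfrac32\left((n+k_0)^{1/3}-k_0^{1/3}\right). \tag{17}$$
Taking $n=\lceil(k_0^{1/3}+L+\ln(2d))^3\rceil$ gives $t_n\ge d\,4^L$. Together with Lemma 1, this proves (b).

*Derivatives of the iterates.* Almost surely, each $\theta_k$ is locally Lipschitz in $\vartheta$, as a composition of such maps. Given the streams of the earlier steps,
$$u\mapsto\vartheta_k(u):=(Q(u)+t_k\mathrm I,\ c(u)+\theta_k(u))$$
is a fixed Lipschitz curve, and $G_k$ is independent of it. We apply Lemma 2 conditionally, and then Fubini's theorem. For almost every $u$,
$$\dot\theta_{k+1}=\dot\theta_k+h_k(A_{t_k}\dot\theta_k+g_{t_k})+N_k. \tag{18}$$
Here $A$ and $g$ are evaluated at $\theta_k$, the vector $N_k$ is conditionally centered, and its conditional $L^p$ norm is at most $C_d\eta_k|\dot\vartheta_k|$.

Define $D_k$ and $S_{t_k}$ along the chain $(\theta_k)$ by the formulas of Sect. 3.2. They have the same joint law as there. Put
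$$\delta_k=\dot\theta_k-D_k,\qquad e_k=\|\delta_k\|_p/\alpha_k .$$
If $x_k^*$ is the mode for $\vartheta_k$, then (1) gives $|\dot c-\dot Qx_k^*|\le S_{t_k}+\sqrt d\,|\dot Q|$. By Lemma 3,
$$\big\||\dot\vartheta_k|\big\|_p\le\alpha_k\left(e_k+C_d|\dot\vartheta|\right).$$

If $\mathbb E[N\mid U]=0$, then $\|U+N\|_p^2\le\|U\|_p^2+(p-1)\|N\|_p^2$. Indeed, the function $x\mapsto\|U+xN\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|N\|_p^2$. We apply this to the recursion $\delta_{k+1}=(\mathrm I+h_kA_{t_k})\delta_k+N_k$, which follows from (9) and (18). The result is
$$e_{k+1}^2+|\dot\vartheta|^2\le(1+C_d\eta_k^2)\left(e_k^2+|\dot\vartheta|^2\right).$$

We have $e_0=0$ and $\sum_k\eta_k^2\le3(k_0-1)^{-1/3}$. For a large enough universal $C_0$, the condition on $\eta$ in Lemma 2 holds, and
$$e_n\le\varepsilon|\dot\vartheta|/4,\qquad\eta_0\|S\|_2\le\varepsilon|\dot\vartheta|/4 .$$
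If $t_n\ge1$, then $\alpha_n/t_n\le2$. Since $\dot X_n=(D_n+\delta_n)/t_n$, Lemmas 3 and 4 give
$$\|\dot a+\dot X_n\|_2\le(2+\sqrt2)v+\varepsilon|\dot\vartheta|,\qquad\|\dot X_n\|_p\le C_d|\dot\vartheta|. \tag{19}$$

*Continuity of the limit.* Let $\mathcal B\subset\mathcal P$ be compact and convex with nonempty interior. Its dimension is $m=d(d+3)/2\le p/2$. Applying the second bound in (19) along coordinate lines shows that the $p$-th moments of $\|X_n\|_{W^{1,p}(\mathcal B)}$ are bounded uniformly in $n$, for $t_n\ge1$. Also, $\|X_{n+1}(\vartheta)-X_n(\vartheta)\|_p$ is at most a constant times $t_n^{-1/2}$, uniformly in $\vartheta$.

The Gagliardo–Nirenberg inequality
$$\sup_{\mathcal B}|f|\le C_{\mathcal B}\,\|f\|_{L^p(\mathcal B)}^{1-m/p}\,\|f\|_{W^{1,p}(\mathcal B)}^{m/p}$$
and Hölder's inequality now give
$$\mathbb E\sup_{\mathcal B}|X_{n+1}-X_n|\le C'_{\mathcal B}\,t_n^{-1/4}.$$
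By (17), the right side is summable. Countably many such sets $\mathcal B$ exhaust $\mathcal P$, which completes the proof of (a).

*Derivative of the limit.* Along a given curve, $\dot X_n$ is bounded in $L^2(\Omega\times[0,1])$, where $\Omega$ is the space of streams. Let $\dot X$ be a weak limit of a subsequence. The first bound in (19), imposed for almost every $u$, defines a closed convex set. It therefore passes to $\dot X$.

The identity $X_n(u)-X_n(0)=\int_0^u\dot X_n$ also passes to the limit for each $u$. By continuity, the limiting identity holds almost surely for all $u$ at once. Lebesgue's differentiation theorem for $L^2$-valued functions then gives mean square differentiability almost everywhere. The lower bound in (8) was noted after (7). ∎

### 3.4 The Normal Tail

Take $K=[0,\infty)^d$, $Q=\Sigma^{-1}\succeq\mathrm I$ and $c=-Qa$. Then $a+X(\vartheta)$ has the $\mathsf N(0,\Sigma)$ law conditioned on $\{x\ge a\}$, which is the multivariate target of [4]. Theorem 1 applies when $a$ and $\Sigma$ both vary, with
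$$|\dot\vartheta|=|Q\dot a+\dot Qy^*|+|\dot Q|,$$
where $y^*=a+x^*$ solves the quadratic program (8.10) of [4]. If only the threshold varies, all dependence on $\Sigma$ can be removed.

**Corollary 1 (Uniform Synchronization in the Tail)** *Fix any positive definite $\Sigma$. There is an almost surely continuous family $(Y_a)_{a\in\mathbb R^d}$, with $Y_a\sim\mathsf N(0,\Sigma)$ conditioned on $\{x\ge a\}$, such that*
$$\big\|\Sigma^{-1/2}(Y_a-Y_{a'})\big\|_2\le8\,\big|\Sigma^{-1/2}(a-a')\big|\qquad\text{for all }a,a'.$$
*For $L\ge1$, each $Y_a$ can be computed to error $2^{-L}$ in this norm with an expected $C_dL^3$ operations of the kinds listed in Theorem 1(b).*

*Proof* Apply Theorem 1 with $K=\Sigma^{-1/2}[0,\infty)^d$ and $\varepsilon=1$. With $\bar a=\Sigma^{-1/2}a$, set $Y_a=\Sigma^{1/2}(\bar a+X(\mathrm I,-\bar a))$. Along a segment, $|\dot\vartheta|=|\dot{\bar a}|$, and (1) gives $v\le2|\dot{\bar a}|$. Integrate (8), and note that $2(2+\sqrt2)+1<8$. ∎

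The factor in (8) is of the right order, even without truncation. The obstruction is the one that governs Euclidean embeddings of $\mathbb R^2/\{\pm1\}$; see [6].

**Proposition 1 (A Lower Bound for Every Generator)** *Let $K=\mathbb R^2$. Suppose that, for every $\varepsilon>0$, some exact generator is mean square absolutely continuous along Lipschitz curves and satisfies $\|\dot X\|_2\le\kappa v+\varepsilon|\dot\vartheta|$. Then $\kappa\ge\sqrt2$.*

*Proof* For $0<\delta<1$, let $\nu_u$ be $\mathsf N(0,\operatorname{diag}(1,\delta^2))$ rotated by the angle $u$. This curve has period $\pi$, and rotating a single sample shows that $v\le\sqrt{1+\delta^2}$. Comparing standard deviations along the two principal axes gives
$$\|X(u)-X(u+\pi/2)\|_2^2\ge2(1-\delta)^2 .$$
Expand $X(u)=\sum_k\widehat X_ke^{2\mathrm iku}$. The average of the left side over a period is $4\sum_{k\text{ odd}}\|\widehat X_k\|_2^2$. This is at most $\sum_k4k^2\|\widehat X_k\|_2^2$, which is the average of $\|\dot X\|_2^2$. Let $\varepsilon\to0$, and then $\delta\to0$. ∎

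Exactness of the given sampler is needed only for exactness of the output. Suppose that each call has total variation error at most $\delta$. The proof that $X_n$ is locally Lipschitz does not use the law of the proposals, so it still applies. We can couple each call with an exact one. For fixed $\vartheta$, a union bound over the calls shows that the two versions of $X_n(\vartheta)$ differ with probability at most $60d^3n\delta$. Approximate polynomial-time samplers for log-concave laws, such as those of [16], can therefore be used.

## 4 Conclusion

For normal laws truncated to a translate of a fixed convex set, continuity in the parameters costs only a polynomial number of calls to an exact sampler. The resulting generator is exact in the limit, is approximated to $L$ bits in a number of steps cubic in $L$, and has nearly the least possible sensitivity. Its operation count is uniform in the tail.

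The result concerns complexity, and we make no claim about practical speed. The power of $d/\varepsilon$ is large, and each call costs whatever the underlying sampler costs. Rectangles with varying side lengths can be mapped to a fixed cube, provided the rescaled precision stays bounded below, but (8) then refers to the rescaled coordinates.

Two features of univariate inversion are not reproduced: our generator is not shown to be monotone, and it uses more than $d$ uniforms. It remains open here whether the term $\varepsilon|\dot\vartheta|$ can be removed at polynomial cost, and what the best factor between $\sqrt2$ and $2+\sqrt2$ is.
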